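\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\CP}{\mathbb{C}_{+}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\col}{\mathrm{col}}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\allowdisplaybreaks

\begin{document}
\title{\bf A Short Proof of Robust Output Regulation with Parallel Actuators for Uncertain Linear Minimum-phase Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Xu, Liu, and Lin. The theorem concerns a single-input single-output linear minimum-phase plant with known relative degree and control direction, whose parameters range over a compact set. The plant is driven by identical, possibly unstable, first-order actuators whose controllers communicate over a connected undirected graph. For suitable gains, a distributed control law achieves stability, output regulation, and input sharing. We first treat a single actuator. Taking Laplace transforms modulo stable rational functions reduces both stability and regulation to the absence of unstable zeros of one scalar function, which we verify by comparison with a quadratic. We then obtain input sharing from the same calculation with shifted arguments. No regulator equations or Lyapunov functions are needed. The proof also shows that the two feedback gains need only exceed fixed thresholds, and that the observer gain need only grow linearly with the first of them. An example shows that this growth rate cannot be lowered in general.
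\end{abstract}

\begin{IEEEkeywords}
Robust output regulation, parallel actuators, input sharing, minimum-phase systems, Laplace transform.
\end{IEEEkeywords}

\section{Introduction}
Robust output regulation asks for a controller that stabilizes an uncertain plant and drives its tracking error to zero, when references and disturbances come from an exosystem. The classical solution places a model of the exosystem inside the controller \cite{Davison}, \cite{FW}. Two further issues arise in applications. Actuators have dynamics of their own, a situation studied for stable plants in \cite{VT}. Moreover, a heavy load may call for several actuators, which should then carry equal parts of it.

Lim and Oh \cite{LO} posed the second issue for general linear models and achieved regulation and input sharing by letting the local controllers communicate. A robust extension by Xu, Su, and Liu is discussed in \cite[Section I]{XLL}. As explained there, both results need Hurwitz actuators, and neither allows the range of uncertainty to be prescribed. Xu, Liu, and Lin \cite[Theorem 2]{XLL} removed these restrictions for minimum-phase plants with first-order actuators on connected undirected graphs. Each of their controllers combines two internal models of the type used in \cite{Nikiforov} with a high-gain observer \cite{EK}.

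The only proof of this theorem that we know of is the original one, which follows the state-space method of \cite[Chapter 7]{CH}. It solves the regulator equations, builds two steady-state generators, transforms the augmented system twice, and rescales the observer error. A Lyapunov lemma for block matrices is then applied four times: once for each of the two feedback gains, once for the observer gain, and once for the coupling gains.

Here we prove the same theorem, for the same control law and under the same assumptions, by a scalar calculation. The proof has three features.
\begin{itemize}
\item First, stability and regulation follow from one congruence for the Laplace transform of the error. The steady state is never computed.
\item Second, one estimate handles the feedback gains $k_1,k_2$ and the observer gain $h$ together. For a single actuator it gives the sufficient condition $k_1,k_2>\kappa$, $h>\kappa k_1$, with a constant $\kappa$. Nested conditions of the kind used in \cite{XLL} are a special case.
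\item Third, the network only shifts the arguments of two transfer functions. This gives input sharing, with a coupling threshold that stays bounded as $k_2\to\infty$.
\end{itemize}

The problem, the control law, and the reduction to one actuator by summation are taken from \cite{XLL}. The splitting along Laplacian eigenvectors is also used there and is standard \cite{FM}. Computing over a ring of stable functions, where the internal model principle becomes a divisibility property, is classical; see \cite{Pernebo}, \cite{Vidyasagar}, and \cite{LQ}. So is the analysis of high-gain feedback through the inverse of a minimum-phase transfer function; see, e.g., \cite{LoO}. Our contribution is the resulting proof and its gain conditions. No lemma or theorem of \cite{XLL} is used.

Section~\ref{sec-problem} states the problem. Sections~\ref{sec-single} and~\ref{sec-multi} treat one actuator and several actuators, respectively. An example is worked out in Section~\ref{sec-example}, and Section~\ref{sec-conclusion} closes the paper.

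\medskip
\noindent\textit{Notation}:
$\CP=\{s\in\mathbb{C}:\mathrm{Re}\,s\ge0\}$. The symbol $\col(\cdot)$ stacks its arguments, and $\one=\col(1,\dots,1)\in\RR^N$. The Laplace transform of a signal $x$ is $\hat x$. We write $\Rg$ for the ring of real rational functions with no pole in $\CP$. Properness is not required, so $\Rg$ contains all polynomials. The congruence $G\equiv H$ means that every entry of $G-H$ lies in $\Rg$.

\section{Problem Formulation}\label{sec-problem}
The plant and the exosystem of \cite{XLL} are
\begin{align}\label{plant}
\dot z&=A_1(w)z+A_2(w)\xi_1+E_0(w)v\notag\\
\dot\xi_j&=\xi_{j+1},\quad j=1,\dots,r-1\notag\\
\dot\xi_r&=A_3(w)z+\sum_{j=1}^r c_j(w)\xi_j+E_r(w)v+b(w)u_p\notag\\
\dot v&=Sv,\qquad e=\xi_1-F(w)v.
\end{align}
Here $z\in\RR^{n-r}$, $\xi=\col(\xi_1,\dots,\xi_r)\in\RR^r$, and $v\in\RR^{n_v}$, while the input $u_p$ and the error $e$ are scalar. The coefficients are continuous in a parameter $w$ that ranges over a compact set $\WW$. For each $w\in\WW$, the matrix $A_1(w)$ is Hurwitz and $b(w)>0$. We often omit the argument $w$.

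The input comes from $N$ actuators with scalar states and outputs $y_i=x_i$:
\begin{equation}\label{act}
\dot x_i=ax_i+b_au_i,\quad i=1,\dots,N,\qquad u_p=\sum_{i=1}^N x_i
\end{equation}
where $a\in\RR$ and $b_a>0$. Controller $i$ measures $e$ and $y_i$, and communicates with its neighbors in an undirected graph $\G$. The weight $a_{ij}=a_{ji}$ is positive if $i$ and $j$ are neighbors and zero otherwise. The Laplacian $\LL$ is given by $(\LL\theta)_i=\sum_j a_{ij}(\theta_i-\theta_j)$.

\begin{Problem}\label{P1}
Design such controllers so that, whatever the value of $w\in\WW$, the closed loop with \eqref{plant} and \eqref{act} has these properties:
\begin{itemize}
\item[(I)] With $v=0$, it is asymptotically stable.
\item[(II)] Along every solution, $e(t)\to0$.
\item[(III)] Along every solution, $y_i(t)-y_j(t)\to0$ for all $i,j$.
\end{itemize}
\end{Problem}

We keep the two assumptions of \cite{XLL}.

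\begin{Assumption}\label{A1}
The spectrum of $S$ lies in $\CP$.
\end{Assumption}

\begin{Assumption}\label{A2}
Any two nodes of $\G$ are joined by a path.
\end{Assumption}

\section{Robust Output Regulation with a Single Actuator}\label{sec-single}
We begin with $N=1$ and drop the actuator index:
\begin{equation}\label{act1}
\dot x=ax+b_au,\qquad u_p=x.
\end{equation}

\begin{Problem}\label{P2}
For \eqref{plant} and \eqref{act1}, design a controller that achieves (I) and (II) for every $w\in\WW$.
\end{Problem}

\subsection{Internal Model and Control Law}
Let $p$ be the minimal polynomial of $S$, of degree $l$. Let $\Phi$ be its companion matrix with ones on the superdiagonal, and put $\Psi=[1\ 0\ \cdots\ 0]$. For $m=1,2$, fix a controllable pair $(M_m,N_m)$ with $M_m\in\RR^{l\times l}$ Hurwitz and $N_m\in\RR^{l\times1}$, and define $T_m$ and $\Psi_m$ by
\begin{equation}\label{syl}
T_m\Phi-M_mT_m=N_m\Psi,\qquad \Psi_m=\Psi T_m^{-1}.
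\end{equation}
This definition rests on a textbook fact \cite[Theorem 8.4]{Chen}: if $\Phi$ and $M_m$ have disjoint spectra, the single-input pair $(M_m,N_m)$ is controllable, and the single-output pair $(\Phi,\Psi)$ is observable, then the Sylvester equation has a unique solution, and that solution is invertible. The spectra are disjoint by Assumption~\ref{A1}.

Fix also two Hurwitz polynomials
\begin{align*}
f(s)&=s^{r-1}+\gamma_{r-2}s^{r-2}+\dots+\gamma_0\\
g(s)&=s^{r}+\delta_{r-1}s^{r-1}+\dots+\delta_0
\end{align*}
and let $\Gamma=[\gamma_0\ \cdots\ \gamma_{r-2}\ 1]$, with $f=\Gamma=1$ if $r=1$. For $h>0$, let $B_0(h)=\col(h\delta_{r-1},h^2\delta_{r-2},\dots,h^r\delta_0)$. Let $A_0(h)$ be the $r\times r$ matrix with first column $-B_0(h)$, ones on the superdiagonal, and zeros elsewhere. Then
\begin{equation}\label{scale}
A_0(h)=hD_h^{-1}A_0(1)D_h,\quad D_h=\mathrm{diag}\{h^{r-1},\dots,1\}.
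\end{equation}
Since $A_0(1)$ has characteristic polynomial $g$, every $A_0(h)$ is Hurwitz. The control law \cite[(21)]{XLL}, with positive gains $k_1,k_2,h$, is
\begin{align}\label{law1}
u&=\Psi_2\eta_2-k_2(x-\Psi_1\eta_1+k_1\Gamma\varsigma)\notag\\
\dot\eta_1&=M_1\eta_1+N_1x,\qquad \dot\eta_2=M_2\eta_2+N_2u\notag\\
\dot\varsigma&=A_0(h)\varsigma+B_0(h)e.
\end{align}

The internal models enter the proof through the functions
\begin{equation}\label{q}
q_m(s):=1-\Psi_m(sI-M_m)^{-1}N_m=\frac{p(s)}{\det(sI-M_m)}.
\end{equation}
The last equality is the determinant formula for a rank-one update, because $M_m+N_m\Psi_m=T_m\Phi T_m^{-1}$ has characteristic polynomial $p$.

\subsection{Reduction to a Scalar Function}
Every signal below is an output of an autonomous linear system, so its Laplace transform is rational and strictly proper. We use three elementary rules.
\begin{itemize}
\item A signal $x$ tends to zero if and only if $\hat x\equiv0$, by partial fractions.
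\item Congruences may be added, multiplied by matrices over $\Rg$, and divided by any element of $\Rg$ with no zero in $\CP$.
\item The transform of $\dot x$ is $s\hat x-x(0)\equiv s\hat x$, so initial conditions drop out. In particular, if $\dot\eta=M\eta+Bx$ with $M$ Hurwitz, then $(sI-M)^{-1}$ is a matrix over $\Rg$ and $\hat\eta\equiv(sI-M)^{-1}B\hat x$.
\end{itemize}

Put $\alpha=b(w)k_1$ and $\beta=b_ak_2$, and define four elements of $\Rg$:
\begin{align*}
d(s)&=s^r-\sum_{j=1}^r c_js^{j-1}-A_3(sI-A_1)^{-1}A_2\\
f_h(s)&=\Gamma(sI-A_0(h))^{-1}B_0(h)\\
\Delta(s)&=(s-a)q_2(s)+\beta q_1(s)\\
\chi(s)&=\Delta(s)d(s)+\alpha\beta f_h(s).
\end{align*}

\begin{Lemma}\label{L1}
Let Assumption~\ref{A1} hold and fix $w\in\WW$. If $\chi$ has no zero in $\CP$, then the closed loop \eqref{plant}, \eqref{act1}, \eqref{law1} has Properties (I) and (II).
\end{Lemma}

\begin{Proof}
Take any solution. The control law and the actuator give
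\[
q_2\hat u+k_2(q_1\hat x+k_1f_h\hat e)\equiv0,\qquad b_a\hat u\equiv(s-a)\hat x
\]
and hence
\begin{equation}\label{ctrl}
\Delta\hat x+\beta k_1f_h\hat e\equiv0.
\end{equation}
The first two lines of \eqref{plant} give
\begin{equation}\label{states}
\hat z\equiv(sI-A_1)^{-1}(A_2\hat\xi_1+E_0\hat v),\qquad \hat\xi_j\equiv s^{j-1}\hat\xi_1.
\end{equation}
Inserting these and $\hat\xi_1=\hat e+F\hat v$ into the third line yields
\begin{equation}\label{inv}
b\hat x\equiv d\hat e+G\hat v
\end{equation}
where $G=dF-A_3(sI-A_1)^{-1}E_0-E_r$ is a row over $\Rg$.

Since $p(S)=0$, the vector
\[
p(s)\hat v=(p(s)I-p(S))(sI-S)^{-1}v(0)
\]
is polynomial. By \eqref{q}, $\Delta/p\in\Rg$, so $\Delta\hat v\equiv0$. Multiplying \eqref{ctrl} by $b$ and using \eqref{inv}, we therefore get
\[
\chi\hat e\equiv0.
\]
Thus $\hat e\equiv0$, which is (II).

If $v=0$, then $\hat\xi_1=\hat e\equiv0$, and \eqref{states} and \eqref{inv} give $\hat z\equiv0$, $\hat\xi\equiv0$, and $\hat x\equiv0$. Then $b_a\hat u\equiv(s-a)\hat x\equiv0$. Finally, $\eta_1,\eta_2,\varsigma$ are states of Hurwitz systems driven by $x,u,e$, so they also tend to zero. Every solution of the linear closed loop thus tends to zero, which is (I).
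\end{Proof}

\subsection{Solvability of Problem \ref{P2}}
If a matrix $M(w)$ is continuous and Hurwitz on $\WW$, then
\begin{equation}\label{res}
\sup_{s\in\CP,\ w\in\WW}(1+|s|)\,\|(sI-M(w))^{-1}\|<\infty.
\end{equation}
Indeed, the Neumann series gives a bound for $|s|\ge1+2\max_w\|M(w)\|$, and continuity on a compact set gives one for the remaining $s$. In particular, there is $\rho>0$ with
\begin{equation}\label{rho}
|q_m(s)-1|\le\frac{\rho}{1+|s|},\qquad s\in\CP,\quad m=1,2.
\end{equation}

\begin{Lemma}\label{L2}
Under Assumption~\ref{A1}, there is a constant $C\ge1$, independent of $w\in\WW$ and of $k_1,k_2,h$, such that $\chi$ has no zero in $\CP$ whenever
\begin{equation}\label{abh}
\alpha\ge9C,\qquad \beta\ge4C,\qquad h\ge4C\alpha.
\end{equation}
\end{Lemma}

\begin{Proof}
We compare, term by term,
\[
\frac{\chi}{\beta f}=\frac{(s-a)q_2d}{\beta f}+\frac{q_1d}{f}+\alpha\frac{f_h}{f}
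\quad\text{and}\quad
Q=\frac{s^2}{\beta}+s+\alpha.
\]
All $O(\cdot)$ bounds are uniform in $s\in\CP$, $w\in\WW$, and $h\ge1$, and concern functions that do not involve $k_1$ or $k_2$.

Since $f$ is Hurwitz of degree $r-1$, we have $s^j/f=O(1)$ for $0\le j\le r-1$. By \eqref{res}, $d-sf$ is a polynomial of degree at most $r-1$ with bounded coefficients, plus an $O(1)$ term. Hence $d/f=s+O(1)$, and \eqref{rho} gives
\begin{equation}\label{est1}
\frac{q_1d}{f}=s+O(1),\quad \frac{(s-a)q_2d}{f}=s^2+O(1+|s|).
\end{equation}
Next, let $\nu=\col(1,s,\dots,s^{r-1})$ and $\epsilon=\col(0,\dots,0,1)$. Then $\Gamma\nu=f$ and $(sI-A_0(h))\nu=B_0(h)+s^r\epsilon$. With \eqref{scale} and $D_h\epsilon=\epsilon$, this gives
\[
f-f_h=\frac{s^r}{h}\,\Gamma D_h^{-1}\Big(\frac{s}{h}I-A_0(1)\Big)^{-1}\epsilon.
\]
Here $\|D_h^{-1}\|\le1$, and the inverse is bounded by \eqref{res}. Therefore
\begin{equation}\label{est2}
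f_h/f=1+O(|s|/h).
\end{equation}
Let $C\ge1$ bound the three implied constants in \eqref{est1} and \eqref{est2}.

Assume \eqref{abh}, so that $h\ge1$, and suppose $\chi(s)=0$ for some $s\in\CP$. Then
\[
|Q|\le\frac{C(1+|s|)}{\beta}+C+\frac{C\alpha|s|}{h}\le C+\frac14+\frac{|s|}{2}.
\]
On the other hand $|s|\le|Q|$, because for $s\ne0$ the number $Q/s=s/\beta+1+\alpha/s$ has real part at least $1$. The two inequalities give $|s|\le|Q|\le2C+\frac12\le3C$. Consequently
\[
\alpha\le|Q|+|s|+\frac{|s|^2}{\beta}\le3C+3C+\frac{9C}{4}<9C
\]
which contradicts \eqref{abh}.
\end{Proof}

Call a positive constant $k_1^*$ together with positive functions $\phi_1,\phi_2$ an \emph{admissible triple} if \eqref{law1} solves Problem~\ref{P2} whenever
\begin{equation}\label{nested}
k_1>k_1^*,\quad k_2>\phi_1(k_1),\quad h>\max\{1,\phi_2(k_2)\}.
\end{equation}
In this language, \cite[Theorem 1]{XLL} says that an admissible triple exists.

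\begin{Theorem}\label{T1}
Under Assumption~\ref{A1}, there is $\kappa>0$ such that \eqref{law1} solves Problem~\ref{P2} whenever
\begin{equation}\label{flat}
k_1>\kappa,\qquad k_2>\kappa,\qquad h>\kappa k_1.
\end{equation}
In particular, $k_1^*=\kappa$, $\phi_1(k_1)=k_1$, and $\phi_2(k_2)=\kappa k_2$ form an admissible triple.
\end{Theorem}

\begin{Proof}
Take
\[
\kappa=\max\Big\{\frac{9C}{\min_{\WW}b},\ \frac{4C}{b_a},\ 4C\max_{\WW}b\Big\}.
\]
Then \eqref{flat} implies \eqref{abh} for every $w\in\WW$, and Lemmas~\ref{L1} and~\ref{L2} apply. For the stated triple, \eqref{nested} implies \eqref{flat}.
\end{Proof}

\section{Robust Output Regulation with Parallel Actuators}\label{sec-multi}
For $N$ actuators, the control law \cite[(24)]{XLL} is
\begin{align}\label{lawN}
u_i&=\Psi_2\eta_{2i}-\bar k_2(x_i-\Psi_1\eta_{1i}+\bar k_1\Gamma\varsigma_i)\notag\\
\dot\eta_{1i}&=M_1\eta_{1i}+N_1x_i+\sigma_1\sum_{j}a_{ij}(\eta_{1j}-\eta_{1i})\notag\\
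\dot\eta_{2i}&=M_2\eta_{2i}+N_2u_i+\sigma_2\sum_{j}a_{ij}(\eta_{2j}-\eta_{2i})\notag\\
\dot\varsigma_i&=A_0(\bar h)\varsigma_i+B_0(\bar h)e,\qquad i=1,\dots,N
\end{align}
with positive gains $\bar k_1,\bar k_2,\bar h,\sigma_1,\sigma_2$. Write $X_i=\col(x_i,\eta_{1i},\eta_{2i},\varsigma_i)$.

Let $\theta\in\RR^N$ satisfy $\LL\theta=\lambda\theta$. Put $x^\theta=\sum_i\theta_ix_i$, and define $u^\theta,\eta_1^\theta,\eta_2^\theta,\varsigma^\theta$ likewise. Since $\LL$ is symmetric, \eqref{act} and \eqref{lawN} give
\begin{align}\label{mode}
\dot x^\theta&=ax^\theta+b_au^\theta\notag\\
u^\theta&=\Psi_2\eta_2^\theta-\bar k_2(x^\theta-\Psi_1\eta_1^\theta+\bar k_1\Gamma\varsigma^\theta)\notag\\
\dot\eta_1^\theta&=(M_1-\lambda\sigma_1I)\eta_1^\theta+N_1x^\theta\notag\\
\dot\eta_2^\theta&=(M_2-\lambda\sigma_2I)\eta_2^\theta+N_2u^\theta\notag\\
\dot\varsigma^\theta&=A_0(\bar h)\varsigma^\theta+(\theta^T\one)B_0(\bar h)e.
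\end{align}

\subsection{Robust Output Regulation}

\begin{Lemma}\label{L3}
Let Assumption~\ref{A1} hold, and suppose that \eqref{law1} with $(k_1,k_2,h)=(N\bar k_1,\bar k_2,\bar h)$ solves Problem~\ref{P2}. Then, for every $w\in\WW$, the law \eqref{lawN} achieves (II). If moreover $v=0$, then $z$, $\xi$, and $\sum_iX_i$ tend to zero.
\end{Lemma}

\begin{Proof}
Take $\theta=\one$ and $\lambda=0$ in \eqref{mode}. Then $u_p=x^\theta$, and the signals $x^\theta,u^\theta,\eta_1^\theta,\eta_2^\theta,\varsigma^\theta/N$ satisfy \eqref{act1} and \eqref{law1} with the stated gains. Both claims follow from the hypothesis.
\end{Proof}

\subsection{Input Sharing Property}
Under Assumption~\ref{A2}, the orthogonal complement of $\one$ has a basis of eigenvectors of $\LL$ with positive eigenvalues. Let $\lambda_2$ be the least of these eigenvalues, with $\lambda_2=1$ in the trivial case $N=1$. For $\bar k_2>\max\{0,a/b_a\}$ and $\rho$ as in \eqref{rho}, define
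\begin{equation}\label{sigma}
\sigma^*(\bar k_2)=\frac{\rho}{\lambda_2}\Big(1+\frac{2b_a\bar k_2}{b_a\bar k_2-a}\Big).
\end{equation}

\begin{Lemma}\label{L4}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and suppose that the positive gains in \eqref{lawN} satisfy
\begin{equation}\label{couple}
\bar k_2>a/b_a,\qquad \min\{\sigma_1,\sigma_2\}>\sigma^*(\bar k_2).
\end{equation}
Then $X_i-X_j\to0$ for all $i,j$, along every solution.
\end{Lemma}

\begin{Proof}
Let $\theta\perp\one$ be an eigenvector with eigenvalue $\lambda\ge\lambda_2$, and put $\beta=b_a\bar k_2$. System \eqref{mode} consists of the actuator equation in \eqref{act1} and the law \eqref{law1}, with $e$ replaced by $0$ and $M_m$ by the Hurwitz matrix $M_m-\lambda\sigma_mI$. The latter change turns $q_m(s)$ into $q_m(s+\lambda\sigma_m)$. So \eqref{ctrl} becomes $\Delta_\lambda\hat x^\theta\equiv0$, where
\[
\Delta_\lambda(s)=(s-a)q_2(s+\lambda\sigma_2)+\beta q_1(s+\lambda\sigma_1).
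\]
Let $\sigma=\min\{\sigma_1,\sigma_2\}$ and $s\in\CP$. Then $|s+\lambda\sigma_m|\ge\lambda_2\sigma$ and $|s+\beta-a|\ge\beta-a>0$. By \eqref{rho},
\begin{align*}
|\Delta_\lambda(s)-(s+\beta-a)|&\le\frac{\rho}{\lambda_2\sigma}\big(|s-a|+\beta\big)\\
&\le\frac{\rho}{\lambda_2\sigma}\big(|s+\beta-a|+2\beta\big)\\
&\le\frac{\sigma^*(\bar k_2)}{\sigma}\,|s+\beta-a|.
\end{align*}
As $\sigma>\sigma^*(\bar k_2)$, it follows that $\Delta_\lambda(s)\ne0$. Hence $\hat x^\theta\equiv0$ and $b_a\hat u^\theta\equiv(s-a)\hat x^\theta\equiv0$. The last three lines of \eqref{mode} now show that $\eta_1^\theta,\eta_2^\theta,\varsigma^\theta\to0$.

Thus $\sum_i\theta_iX_i\to0$. By linearity this holds for every $\theta\perp\one$, and in particular for the difference of two coordinate vectors.
\end{Proof}

\subsection{Solvability of Problem \ref{P1}}
Case (a) of the next result is \cite[Theorem 2]{XLL}. Case (b) is the additional gain condition supplied by our proof.

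\begin{Theorem}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Let $(k_1^*,\phi_1,\phi_2)$ be any admissible triple, and let $\kappa$ be as in Theorem~\ref{T1}. The law \eqref{lawN} solves Problem~\ref{P1} if its gains satisfy \eqref{couple} and one of the following conditions:
\begin{itemize}
\item[(a)] $N\bar k_1>k_1^*$, $\ \bar k_2>\phi_1(N\bar k_1)$, $\ \bar h>\max\{1,\phi_2(\bar k_2)\}$;
\item[(b)] $N\bar k_1>\kappa$, $\ \bar k_2>\kappa$, $\ \bar h>\kappa N\bar k_1$.
\end{itemize}
\end{Theorem}

\begin{Proof}
The hypothesis of Lemma~\ref{L3} holds, by admissibility in case (a) and by Theorem~\ref{T1} in case (b). That lemma gives (II), and Lemma~\ref{L4} gives (III). If $v=0$, the two lemmas show that $z$, $\xi$, and
\[
X_i=\frac1N\sum_jX_j+\frac1N\sum_j(X_i-X_j),\quad i=1,\dots,N
\]
tend to zero along every solution. This is (I).
\end{Proof}

\begin{Remark}
In \cite[Lemma 3]{XLL}, Property (I) is inferred from the summed dynamics alone. These control $\sum_iX_i$ but not the individual $X_i$, which is why we derive (I) only after Lemma~\ref{L4}. The statement of \cite[Theorem 2]{XLL} is unaffected.
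\end{Remark}

\begin{Remark}
The constants $\kappa$ and $\rho$ depend on neither $N$ nor $\G$. If $b_a\bar k_2\ge2a$, then \eqref{sigma} gives $\sigma^*(\bar k_2)\le5\rho/\lambda_2$. On a given graph, one choice of coupling gains therefore serves all large $\bar k_2$. The threshold constructed in \cite[Lemma 4 and Appendix A]{XLL} grows at least quadratically in $\bar k_2$.
\end{Remark}

\section{An Example}\label{sec-example}
The following example has an unstable actuator and can be checked by hand. Let $\dot\xi_1=u_p+v$, $\dot v=0$, $e=\xi_1$, and $a=b_a=1$. Choose $M_m=-1$, $N_m=1$, and $\delta_0=1$. Then
\[
\Psi_m=1,\quad q_m=\frac{s}{s+1},\quad d=s,\quad f_h=\frac{h}{s+h}.
\]
With one actuator, the closed-loop characteristic polynomial is $(s+1)^2(s+h)\chi(s)$, that is,
\[
(s+1)\big(s^4+(c+h)s^3+chs^2+Ks+K\big)
\]
where $c=k_2-1$ and $K=k_1k_2h$. By the Routh--Hurwitz criterion, for positive gains it is Hurwitz exactly when
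\begin{equation}\label{routh}
c>0,\qquad K<(c+h)(ch-c-h).
\end{equation}
These inequalities force $k_1k_2<(c+h)c$, and hence $h>k_1-k_2$. So, with $k_2$ fixed, the bound $\kappa k_1$ in \eqref{flat} cannot be replaced by one that grows sublinearly in $k_1$.

The gains $k_1=1$, $k_2=h=4$ satisfy \eqref{routh}. For $N$ actuators, take $\bar k_1=1/N$, $\bar k_2=\bar h=4$, and $\sigma_1=\sigma_2=\sigma>0$. For each $\lambda>0$, the function
\[
\Delta_\lambda(s)=\frac{(s+3)(s+\lambda\sigma)}{s+\lambda\sigma+1}
\]
has no zero in $\CP$. This is the only consequence of \eqref{couple} that the proofs use, so these gains solve Problem~\ref{P1} for this plant on every connected undirected graph.

\section{Conclusion}\label{sec-conclusion}
We have reproved the theorem of Xu, Liu, and Lin on identical first-order actuators that drive an uncertain minimum-phase plant over a connected undirected graph. The proof amounts to showing that the scalar functions $\chi$ and $\Delta_\lambda$ have no zeros in the closed right half-plane, by comparison with a quadratic and a linear polynomial, respectively. The same estimates give fixed thresholds for the feedback gains, an observer threshold linear in $N\bar k_1$, and a coupling threshold that stays bounded as $\bar k_2\to\infty$.

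\end{document}
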